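# Non-Quadratic Wasserstein Gradient Flows Can Outrun Every Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Wasserstein gradient (GWG) flows replace the quadratic transport cost behind Langevin dynamics by a Young function $g$, in the hope of faster sampling. We prove a dichotomy for a class of separable Young functions that includes $\frac1p\|\cdot\|_p^p$ for every $p>1$. If $g$ is quadratic, the flow can be sampled with polynomially many gradient queries. If it is not, there are smooth targets on $\mathbb R^d$ that the flow reaches from $\mathcal N(0,I_d)$ in polynomial time, although every sampling algorithm needs $2^{\Omega(d)}$ queries. Moreover, drawing one sample from the flow can take $2^{\Omega(d)}$ queries even for strongly log-concave targets, and on explicit targets this task is hard for statistical zero knowledge. Thus a change of Wasserstein geometry can give an exponential acceleration, which no particle method can realize in general. From a warm start, the acceleration is at most polynomial.

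## 1 Introduction

Bayesian computation requires samples from a density $\pi\propto e^{-V}$, given access to $V$ and its gradient. Langevin dynamics produces them by adding noise to gradient descent. Its law is the gradient flow of the Kullback–Leibler (KL) divergence for the quadratic transport cost, and it can be exponentially slow on multimodal targets [19].

Particle-based variational inference (ParVI) moves deterministic particles along an estimated descent direction, obtained from a kernel [17] or a neural network [10, 11]. This frees the method from the quadratic cost. Cheng, Zhang, Yu and Zhang [8] proposed to use a general Young function. They gave a heuristic and experiments suggesting that this accelerates sampling. Their analysis concerns infinitely many particles and assumes an accurately learned vector field.

Two questions remain. Can a non-quadratic flow be fundamentally faster than Langevin dynamics? Can it be followed with a number of particles polynomial in the dimension? Finite-particle rates are known for kernel methods [6, 14], and a particle method for $p$-Wasserstein flows converges in dimension one [16]. These results do not address either question.

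In this work, we show that the first answer is yes and the second is no, in the worst case, for every non-quadratic Young function in our class. The reason is that a non-quadratic flow treats a mixture differently from its components. We use this to make the flow detect collisions of a function, which an algorithm cannot do with few queries.

Exponential lower bounds from hidden wells are standard [13, 15]. The new point here is that a local transport equation finds the well. Birth–death flows also converge quickly on hard targets [18], but they create and destroy mass. Montanari and Vu [20] give a different obstruction, in which the drift of a denoising diffusion is hard to compute although its target is easy. The closest analogue of our result is the computational power of nonlinear quantum mechanics [1]. That power comes from amplifying tiny differences between states, which GWG flows cannot do because they contract total variation. We borrow instead the link between erasing an input and statistical zero knowledge [3], and Feynman's device of a clock variable [12].

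## 2 Background

**Notations.** We identify a measure with its density and write TV for total variation distance. The Legendre transform of $g$ is $g^*$. Positive constants $c,C$ depend only on $g$ and may change from line to line.

### 2.1 Generalized Wasserstein Gradient Flow

The relative score of a density $\rho$ is $s_\rho=-\nabla V-\nabla\log\rho$. The GWG flow [2, 8] solves
$$\partial_t\mu_t+\operatorname{div}\big(\mu_t\nabla g^*(s_{\mu_t})\big)=0. \tag{1}$$

**Assumption 1.** The Young function is $g(v)=\sum_jg_0(v_j)$, with $g_0$ convex and $g_0(0)=0$. The function $\phi=(g_0^*)'$ is odd and continuous, and it is positive and $C^2$ on $(0,\infty)$. For some $K\ge1$ and all $s>0$,
$$K^{-1}\phi(s)\le s\phi'(s)\le K\phi(s),\qquad s^2|\phi''(s)|\le K\phi(s).$$

This assumption is in force throughout. It covers $g=\frac1p\|\cdot\|_p^p$, for which $\phi(s)=|s|^{q-2}s$ with $q=p/(p-1)$. It also covers arbitrarily small perturbations of the quadratic case, such as $\phi(s)=s+\eta\tanh s$ with $\eta>0$.

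**Definition 2.1.** A *curve* is a weakly continuous family of probability densities $\rho_t$, in $W^{1,1}_{\rm loc}$ for almost every $t$, with a field $u_t$ such that $\partial_t\rho+\operatorname{div}(\rho u)=0$ weakly and the *action*
$$\mathcal A=\int\mathbb E_{\rho_t}[g(u_t)+g^*(s_{\rho_t})]\,dt$$
is finite. Its *gap* is
$$\mathcal G=\int\mathbb E_{\rho_t}G(u_t,s_{\rho_t})\,dt,\qquad G(u,s)=g(u)+g^*(s)-\langle u,s\rangle\ge0 .$$
A *flow* is a curve with zero gap, that is, a solution of (1).

The gap is the integrated suboptimality of $u_t$ in the training objective of [8]. Appendix A shows that there is a unique flow from each initial law with finite KL divergence.

### 2.2 Query Model

An algorithm may be randomized and adaptive, with unlimited computation. A query at a point returns $V$ and all its derivatives there. The output is a point of $\mathbb R^d$. For ParVI, the number of queries is the number of particles times the number of iterations.

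## 3 Proposed Construction

Let $\Psi=\log\cosh$. Let $\gamma_{A,m}$ be the density proportional to $e^{-\Psi(Aw-m)}$. For $\omega>0$, set
$$\nu^\pm=\gamma_{\omega,\pm1/4},\qquad \nu^0=\tfrac12(\nu^++\nu^-)=e^{-\Phi}.$$
Let $\nu^\pm_t$ be the one-dimensional flow from $\nu^\pm$ with target $\nu^0$. The flow from $\nu^0$ is stationary. For quadratic $g$, linearity gives $\frac12(\nu_t^++\nu_t^-)=\nu^0$. For every other $g$, this identity fails at some scale.

**Lemma 1.** *The function $\Phi$ is convex and has bounded first and second derivatives. If $g$ is not quadratic, there are rational $\omega,\lambda>0$, a constant $c_0\in(0,1)$, and a smooth even $\psi:\mathbb R\to[-1,1]$, constant outside a compact set, such that*
$$\mathbb E_{\nu^0}\psi=0,\qquad \mathbb E_{\nu^\pm_t}\psi\ge12c_0\quad\text{for }t\in[\lambda,2\lambda].$$

Now let $k\le n\le k^2$ and $F:\{\pm1\}^n\to\{\pm1\}^n$. Let $\sigma$ be a uniform input, and let $\beta$ be its first $k$ bits.

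**Definition 3.1.** The function $F$ *hides* $\theta\in\{\pm1\}^k$ if the law of $(\beta,F(\sigma))$ is within TV distance $1/k$ of a law with the following property. Given the second component, the bits $\beta_j$ with $\theta_j=1$ are determined, and the other bits are independent and uniform.

We build a potential that leads the flow through these steps:

1. Read $\sigma$ from the signs of a block $x$. Write $F(\sigma)$ into a block $z$, and give a coordinate $w_j$ the law $\nu^{\beta_j}$ for each $j\le k$.
2. Erase $x$ and release $w$. Given $z$, the coordinate $w_j$ starts from $\nu^0$ if $\theta_j=-1$ and from $\nu^\pm$ otherwise. By Lemma 1, $\psi(w_j)$ becomes correlated with $\theta_j$.
3. Where this correlation is large, move a block $\zeta$ to $\theta$.
4. Hold $\zeta$ in a deep well at $\theta$.

One more coordinate serves as a clock, so the potential does not depend on time.

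## 4 Complexity Analysis

In this section, $\mu_t$ is the flow from $\mu_0=\mathcal N(0,I_d)$.

**Theorem 2 (Exponential acceleration).** *Suppose that $g$ is not quadratic. For every large $d$ there is a finite family of smooth potentials on $\mathbb R^d$ satisfying*
$$\sup_x\|\nabla^2V(x)\|_{\rm op}+\|\nabla V(0)\|_2+D_{\rm KL}(\mu_0\|\pi)\le d^C \tag{2}$$
*such that:*

1. *For every member, $\mathrm{TV}(\mu_t,\pi)\le0.01$ for all $t\ge d^C$.*
2. *For every algorithm making at most $2^{cd}$ queries, there is a member on which its output law has TV distance at least $0.99$ from $\pi$.*

**Theorem 3 (Strongly log-concave targets).** *Suppose that $g$ is not quadratic. For every large $d$ there are a time $T\le d^C$ and a finite family of smooth potentials, satisfying (2) and $\nabla^2V\succeq d^{-C}I$, with the following property. For every algorithm making at most $2^{cd}$ queries, there is a member on which its output law has TV distance at least $0.99$ from $\mu_T$.*

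The proofs are in Appendix C. The acceleration does not come from exponentially large velocities, since the total action of the flow is at most $D_{\rm KL}(\mu_0\|\pi)\le d^C$.

The exclusion of quadratic $g$ is necessary. In that case the flow is the law of Langevin diffusion. Our potentials are convex quadratics plus Lipschitz functions, so the usual Girsanov bound for the Euler scheme [9] samples this diffusion at time $t$ with $\mathrm{poly}(d,t)$ queries. It follows that Langevin diffusion needs time $2^{\Omega(d)}$ on some member of the family in Theorem 2.

Theorem 3 also limits how well the vector field can be learned. By Lemma 7(c), a curve from $\mu_0$ with gap at most $1$ ends within TV distance $1/\sqrt2$ of $\mu_T$. Any method that moves a particle along such a curve for all these targets therefore needs $2^{\Omega(d)}$ queries, whatever its network or training procedure. The targets themselves are easy to sample.

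## 5 Extensions: Explicit Targets and Warm Starts

The obstruction persists when $V$ is given explicitly. Let SZK be the class of promise problems with statistical zero-knowledge proofs. It contains graph isomorphism and quadratic residuosity.

**Corollary 4.** *Suppose that $g$ is not quadratic and $\phi$ is computable in polynomial time. There is a class of explicitly described potentials, with $V$ and $\nabla V$ computable in polynomial time and with the bounds of Theorem 3, for which a polynomial-time sampler of $\mu_T$ with TV error $1/4$ would imply* $\mathrm{SZK}\subseteq\mathrm{BPP}$.

A superpolynomial acceleration requires a cold start. Let $P_t$ be the Langevin semigroup.

**Proposition 5.** *Let $V$ be smooth with $\nabla^2V\succeq-LI$, where $L\ge0$. Let $\mu_t$ be a flow with $\mu_0\le\Lambda\pi$. For $T>0$ and $t\ge1$,*
$$\mathrm{TV}(\mu_0P_t,\pi)\le\mathrm{TV}(\mu_T,\pi)+(1+\log\Lambda)\Big(\Lambda T\,\phi(\sqrt{1+L})\sqrt{d/t}\Big)^{1/(K+1)}.$$

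In particular, a fixed exponent $p$ gains at most polynomially on the Gaussian mixture that motivates [8], where $\Lambda=3/2$. Both proofs are in Appendix D.

## 6 Conclusion

Under Assumption 1, quadratic costs are the only ones whose flows can be sampled efficiently in general. Every other cost defines a flow that is exponentially faster than all query algorithms on some targets. Polynomial guarantees for tracking such a flow with particles must use structure beyond polynomial bounds on smoothness and strong log-concavity.

## A Properties of the Flow

Assumption 1 gives
$$\ell^{1+1/K}g_0^*(s)\le g_0^*(\ell s)\le\ell^{1+K}g_0^*(s)\qquad(\ell\ge1), \tag{3}$$
and the same bounds for $g_0$. The gap is a sum over coordinates, so a product of flows is a flow for the sum of their potentials.

The next two lemmas adapt known arguments for existence [2, 4], for contraction [21], and for control of KL by a quadratic training loss [7].

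Let $h\in C^2$ be convex, with $h(1)=h'(1)=0$ and $h''$ compactly supported in $(0,\infty)$. The function $H(a,b)=bh(a/b)$ extends to a Lipschitz function on $[0,\infty)^2$. Put $D_h(\rho\|\mu)=\int H(\rho,\mu)$.

**Lemma 6.** *Let $(\rho,u)$ and $(\mu,v)$ be curves for the same smooth $V$, and let $r=\rho/\mu$. Then*
$$D_h(\rho_t\|\mu_t)-D_h(\rho_0\|\mu_0)=\int_0^t\!\!\int\rho\,rh''(r)\,\langle s_\mu-s_\rho,u-v\rangle .$$

*Proof.* Mollify both densities and both fluxes in space at scale $\varepsilon$, and add $\varepsilon$ to the densities. The continuity equations still hold. Multiply $H$ by a smooth compactly supported cutoff $\xi$, differentiate in time, and integrate by parts. This gives the identity weighted by $\xi$, with an error at most $C_h\|\nabla\xi\|_\infty\iint(\rho|u|+\mu|v|)$.

We have $\rho\,rh''(r)\le C_h\min(\rho,\mu)$. By the inequalities of Young and Jensen, the regularized integrand is bounded in absolute value by a constant times the mollification of
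$$\rho[g(u)+g^*(\nabla\log\rho)]+\mu[g(v)+g^*(\nabla\log\mu)]\in L^1_{\rm loc}.$$
Along a subsequence, the integrand converges almost everywhere. Indeed, where exactly one density vanishes, $h''$ is eventually zero, and where both vanish, the bound tends to zero. Generalized dominated convergence removes the regularization. Finiteness of the actions then allows $\xi\to1$. ∎

Letting $h''(r)\uparrow1/r$ gives $D_h\uparrow D_{\rm KL}$.

**Lemma 7.** *Let $V$ be smooth and $D_{\rm KL}(\mu_0\|\pi)<\infty$. There is a unique flow from $\mu_0$, and it has these properties.*

*(a) Its action is at most $D_{\rm KL}(\mu_0\|\pi)$.*

*(b) For any flow $\mu'$ and any $\ell>0$, the integral $\int(\mu_t-\ell\mu_t')_+$ is nonincreasing. Thus TV distances do not increase, and the inequality $\mu_0\le\ell\mu_0'$ is preserved.*

*(c) Every curve $\rho$ with gap $\mathcal G$ satisfies*
$$\mathrm{TV}(\rho_t,\mu_t)^2\le C\big(\mathrm{TV}(\rho_0,\mu_0)+\mathcal G\big).$$
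*If $\rho_0=\mu_0$, then $D_{\rm KL}(\rho_t\|\mu_t)\le\mathcal G$.*

*Proof.* For existence we use De Giorgi's interpolation. The functional
$$I(\mu)=\sup_{\xi\in C_c^\infty}\mathbb E_\mu[\operatorname{div}\xi-\langle\nabla V,\xi\rangle-g(\xi)]$$
is weakly lower semicontinuous. By duality, when it is finite, $\mu\in W^{1,1}_{\rm loc}$ and $I(\mu)=\mathbb E_\mu g^*(s_\mu)$.

Fix $\nu$ with finite KL divergence. For $r>0$, minimize
$$D_{\rm KL}(\mathrm{Law}\,X\|\pi)+\mathbb E[rg(U)],\qquad U=(X-Y)/r,$$
over pairs $(X,Y)$ with $Y\sim\nu$. A minimizer exists by tightness. Write $\nu_r$ for the law of $X$ and $m(r)$ for the minimum, which is nonincreasing and at most $D_{\rm KL}(\nu\|\pi)$.

The variation $X\mapsto X+\varepsilon\xi(X)$ gives $I(\nu_r)\le\mathbb Eg^*(\nabla g(U))$. Varying $r$ with the pair fixed shows that the right side equals $-m'(r)$ almost everywhere. Hence
$$m(\tau)+\int_0^\tau I(\nu_r)\,dr\le D_{\rm KL}(\nu\|\pi).$$

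Iterate with step $\tau$, starting from $\mu_0$. Interpolate both by the laws $\nu_r$ and by straight segments from $Y$ to $X$. The KL bound gives tightness. Superlinearity of $g$ gives equicontinuity of the second interpolation and makes the two interpolations asymptotically equal. Along a subsequence $\tau\to0$, lower semicontinuity yields a curve $(\mu,v)$ with
$$D_{\rm KL}(\mu_t\|\pi)+\int_0^t\mathbb E[g(v)+g^*(s_\mu)]\le D_{\rm KL}(\mu_0\|\pi).$$
Lemma 6, applied against the constant curve $\pi$, shows that the decrease of KL equals $\int_0^t\mathbb E\langle s_\mu,v\rangle$. Thus the gap is zero, and (a) holds.

For any two curves,
$$\langle s_\mu-s_\rho,u-v\rangle=G(u,s_\rho)+G(v,s_\mu)-G(u,s_\mu)-G(v,s_\rho).$$
If both are flows, every $D_h$ is therefore nonincreasing. Approximating $(r-\ell)_+$ up to an affine function proves (b) and uniqueness.

If $\mu$ is a flow and $rh''\le1$, then $D_h$ increases by at most $\mathcal G$. This gives the KL bound. Finally, fix such an $h$ with $h''(1)>0$. Then $c\,\mathrm{TV}^2\le D_h\le C\,\mathrm{TV}$, which completes (c). ∎

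**Lemma 8.** *Suppose that the score along a curve is changed from $s$ to $s+e$, with $\mathcal E=\int\mathbb Eg^*(e)\,dt\le1$. The gap increases by at most $C(1+\mathcal A)\mathcal E^{1/(K+1)}$. The same holds for any block of coordinates.*

*Proof.* For $\eta\in(0,1]$, convexity gives $g^*(s+e)\le g^*(s)+\eta g^*(s+e/\eta)$. Young's inequality gives $|\langle u,e\rangle|\le\eta g(u)+\eta g^*(e/\eta)$. By (3),
$$G(u,s+e)\le G(u,s)+C\eta\big[g(u)+g^*(s)+\eta^{-K-1}g^*(e)\big].$$
Integrate, and take $\eta=\mathcal E^{1/(K+1)}$. ∎

**Lemma 9.** *Let $\pi$ be a product of $m$ smooth positive log-concave densities on $\mathbb R$, each symmetric about a point where its value is at least $b$. Then*
$$\mathrm{TV}(\mu_t,\pi)\le m\left(\frac{D_{\rm KL}(\mu_0\|\pi)}{t\,g_0^*(b)}\right)^{1/(K+1)}.$$

*Proof.* Consider one factor $\pi_j$, with distribution function $\Pi$. Monotonicity of its hazard rate gives $\min(\Pi,1-\Pi)\le\pi_j/(2b)$. Therefore
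$$\mathbb E_{\pi_j}|f-\mathbb E_{\pi_j}f|\le2\int|f'|\,\Pi(1-\Pi)\le b^{-1}\mathbb E_{\pi_j}|f'|.$$
Telescoping over the coordinates with $f=\mu/\pi$ gives $b\,\mathrm{TV}(\mu,\pi)\le\mathbb E_\mu\|s_\mu\|_1$. By Jensen's inequality and (3),
$$\mathbb E_\mu g^*(s_\mu)\ge g_0^*(b)\,(\mathrm{TV}(\mu,\pi)/m)^{K+1}.$$
Integrate in time and use Lemma 7(a) and (b). ∎

## B Proof of Lemma 1

Addition formulas give
$$\Phi(w)=\Psi(\omega w-\tfrac14)+\Psi(\omega w+\tfrac14)-\Psi(\omega w)+\text{const},$$
$$f:=\nu^+/\nu^0=1+\tanh(\tfrac14)\tanh(\omega w).$$
The derivative bounds follow. Since $\Psi''(r\pm\frac14)\ge e^{-1/2}\Psi''(r)$ and $2e^{-1/2}>1$, the function $\Phi$ is convex.

Put $s_0=-f'/f$ and $u_0=\phi(s_0)$. The function $s_0$ never vanishes, and both $s_0$ and $s_0'/s_0$ are bounded. Hence $u_0$ and $u_0'$ are bounded.

**The initial flux is not even.** This flux is
$$J=\nu^+u_0=-\nu^0f'\,D(f'/f),\qquad D(s)=\phi(s)/s .$$
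The factor $\nu^0f'$ is even. As $\omega$ and $w$ vary, the pair $\big(f'(w)/f(w),\,f'(w)/f(-w)\big)$ covers all pairs of positive numbers with ratio sufficiently close to $1$. If $J$ were even for every $\omega$, then $D$ would be constant and $g$ would be quadratic.

By continuity, $J$ fails to be even for some rational $\omega$. There is then an even $\psi_0\in C_c^\infty$ with $\int\psi_0'J>0$. Let $\psi$ be a small positive multiple of $\psi_0-\mathbb E_{\nu^0}\psi_0$. By symmetry, $\mathbb E_{\nu^+}\psi=0$.

**The flow starts with this flux.** Let $s$ be the score of $\nu^+_r$. Apply Lemma 6 against the constant curve $\nu^+$:
$$0\le D_{\rm KL}(\nu_t^+\|\nu^+)=-\int_0^t\mathbb E_{\nu^+_r}[(s-s_0)\phi(s)]\,dr .$$
Combining this with integration by parts gives
$$\int_0^t\mathbb E_{\nu_r^+}[(s-s_0)(\phi(s)-u_0)]\,dr\le-\int_0^t\mathbb E_{\nu_r^+}[u_0'+u_0(\log\nu^+)']\,dr=o(t)$$
as $t\downarrow0$. The last step holds because the bracket is bounded and continuous, with mean zero under $\nu^+$.

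Where $|s-s_0|\ge\eta$, the quantity $|\phi(s)-u_0|$ is at most $1/\eta$ times the nonnegative integrand on the left. Elsewhere it tends to zero uniformly as $\eta\to0$. Thus $\int_0^t\mathbb E|\phi(s)-u_0|\,dr=o(t)$, and the continuity equation gives
$$\mathbb E_{\nu_t^+}\psi=t\int\psi'J+o(t).$$
By uniqueness, $\nu_t^-$ is the reflection of $\nu_t^+$. Choose $\lambda$ small, and then $c_0$ small. ∎

## C Proofs in Section 4

Limits are taken as $k\to\infty$, uniformly in $F$ and $\theta$. A quantity is *polynomial* if it is at most $k^C$. We choose finitely many parameters in a stated order, each equal to a fixed integer power of $k$. Applied to a vector, $\Psi$ and $\Phi$ denote sums over coordinates, and $\gamma_{A,m}$ denotes the corresponding product law.

### C.1 Main Lemmas

Fix a smooth nondecreasing function $\chi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Fix a smooth nondecreasing function $\kappa$, equal to the identity on $(-\infty,\frac14]$ and constant on $[\frac12,\infty)$.

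Write $X=(x,z,w,\zeta)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^k\times\mathbb R^k$. Let $\sigma=\operatorname{sgn}x$, and let $\beta$ be its first $k$ bits. For a small $\delta$ and a large $B$, put
$$\Xi(x)=\prod_{j\le n}\chi(k^3\delta|x_j|),\qquad R_\theta(w)=\frac1k\sum_{j\le k}\theta_j\psi(w_j),$$
$$\begin{aligned}
W_0&=\Psi(\delta x)+\Psi(k^{-3}z)+\Psi(\omega w)+\Psi(B\zeta),\\
W_1&=k^{12}\Psi(\delta x)+\Psi\big(k^{-3}z-k\,\Xi F(\sigma)\big)+\Psi\big(\omega w-\tfrac14\Xi\beta\big)+\Psi(B\zeta),\\
W_2&=\Psi(Bx)+\Phi(w)+\Psi(B\zeta),\\
W_3&=\Psi(Bx)+\Phi(w)+\Psi\big(B\zeta-B\chi(R_\theta/c_0)\theta\big),\\
W_4&=B\,\kappa\big(\Psi(B\zeta-B\theta)/B\big).
\end{aligned}$$
These functions are smooth, because $\Xi$ vanishes near the boundaries of the orthants. Their values at zero and the suprema of their first and second derivatives are polynomial.

The functions $W_0$ and $W_2$ are convex. So is $W_1$ for large $k$. To see this, use the variable $\hat x=\delta x$. The only possibly negative terms of the Hessian involve second derivatives of $\Xi$. Since $|\Psi'|\le1$, their total norm is at most $(n+k)\cdot k\cdot Cnk^6\le Ck^{11}$. They act only on coordinates with $|\hat x_j|\le2k^{-3}$, where the first term of $W_1$ contributes at least $k^{12}/2$.

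Stages $0,1,2,3$ are consecutive time intervals of lengths $\tau_0$, $\tau_1$, $k^{-3}+\lambda$ and $\lambda$. Stage $j$ uses the potential $W_j$ and ends at time $T_j$. Call $\theta$ *balanced* if at least $k/3$ of its entries equal $1$.

**Lemma 10.** *There are polynomial $\tau_0,\tau_1,1/\delta$ and $B\ge k^2$ with the following property. If $F$ hides $\theta$, there is a family $(\rho_t)_{t\le T_2}$, starting at $\mathcal N(0,I)$ and made of four consecutive curves, such that:*

*(a) The total gap and the TV jumps between curves are $o(1)$.*

*(b) The total action is polynomial, and $\rho_t(X)\le\exp(k^C-\delta\|X\|_1)$.*

*(c) Under $\rho_{T_2}$, given $z$, the $w_j$ are independent. Their law is $\nu^0$ if $\theta_j=-1$, and one of $\nu_\lambda^\pm$ if $\theta_j=1$.*

*If $\theta$ is balanced, a fifth curve extends (a) and (b) to $T_3$. Under $\rho_{T_3}$, the block $\zeta$ is independent of the others and has law within $o(1)$ of $\gamma_{B,B\theta}$.*

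*Proof.* We choose the parameters in the order $\tau_1,\delta,B,\tau_0$. To *freeze* a coordinate means to give it velocity zero. It then contributes $\int\mathbb Eg_0^*(s_j)\,dt$ to the gap.

We use two truncations of $\gamma_{1,0}$:
$$\bar\gamma(r)\propto\gamma_{1,0}(r)\,[1-\chi(4|r|/k)]^{K+2},\qquad\alpha(r)\propto\bar\gamma(r)\,\chi(k^3|r|/3)^{K+2}.$$
Both are supported in $[-k/2,k/2]$ and are within $O(k^{-3})$ of $\gamma_{1,0}$ in TV. By (3),
$$\mathbb E_{\bar\gamma}\,g_0^*((\log\bar\gamma)')\le C,\qquad\mathbb E_\alpha\,g_0^*((\log\alpha)')\le k^C. \tag{4}$$

**Stage 0.** Run the flow for $W_0$. By Lemma 9, a polynomial $\tau_0$ brings it within $o(1)$ of its product equilibrium.

**Stage 1.** Restart from this equilibrium, with the law of each $\delta x_j$ replaced by $\alpha$. The jump is $o(1)$, the vector $\sigma$ is uniform, and $\Xi=1$ near the support.

Freeze $x$. In each orthant, let $(z,w)$ follow the flow with target
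$$\gamma_{k^{-3},\,kF(\sigma)}\otimes\gamma_{\omega,\,\beta/4}.$$
The block $\zeta$ is stationary. By Lemma 9, these flows come within $o(1)$ of their targets in a polynomial time $\tau_1$ that does not depend on $\delta$ or $B$. Only $x$ contributes to the gap. By (4) and convexity, its contribution is at most $\tau_1\delta k^C$, with $C$ independent of $\delta$. Choose $\delta\le k^{-3}$ to make this $o(1)$.

**Stage 2, erasure.** Restart with $(z,w)$ exactly at these conditional targets. Freeze $(z,w)$ for time $k^{-3}$. For each value of $(z,w)$, let the conditional law of $x$ follow the flow with target $\gamma_{B,0}$.

The initial joint density satisfies
$$\rho(x,z,w)\le e^{C\|(z,w)-(z',w')\|_1}\rho(x,z',w').$$
Lemma 7(b) preserves this inequality. Thus the conditional flows depend continuously in $L^1$ on $(z,w)$, and the joint density has weak logarithmic derivatives bounded by $C$ in each $z_j$ and $w_j$. We obtain a curve with gap at most $Ck^{-3}(n+k)=o(1)$.

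Each initial conditional density of $x$ is at most $C^n$ and is supported in $\{\|x\|_\infty\le k/\delta\}$. Its ratio to $\gamma_{B,0}$ is therefore at most $\exp(CnkB/\delta)$. By Lemma 9 and (3), its final TV distance from $\gamma_{B,0}$ is at most
$$Cn\big(nk^4\delta^{-1}B^{-1/K}\big)^{1/(K+1)}.$$
This is $o(1)$ for a large polynomial $B$.

**Stage 2, release.** Up to $o(1)$, the block $x$ is now independent of the others and has law $\gamma_{B,0}$. The marginal law of $(z,w)$ is unchanged.

Restart from this product, with two further changes of total size $o(1)$. Replace the law of $(\beta,F(\sigma))$ by the law in Definition 3.1, and replace the profile $\gamma_{1,0}$ of each $k^{-3}z_j-kF_j$ by $\bar\gamma$. Different values of $F$ now have disjoint supports in $z$. Given $z$, the $w_j$ are independent, with law $\nu^0$ if $\theta_j=-1$ and $\nu^{\beta_j}$ otherwise.

Freeze $z$, and run these one-dimensional flows for time $\lambda$. The blocks $x$ and $\zeta$ are stationary. By (4), the gap is at most $Cnk^{-3}=o(1)$. This proves (c).

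**Stage 3.** Continue the last curve in $(x,z,w)$, and let $\zeta$ independently follow the flow with target $\gamma_{B,B\theta}$. Its initial KL divergence is at most $kB$. For large polynomial $B$, Lemma 9 brings it within $o(1)$ of that target in time $\lambda$.

The gap would be $o(1)$ if $\chi(R_\theta/c_0)$ were replaced by $1$ in $W_3$. Since $\theta$ is balanced, Lemma 1 gives $\mathbb E[R_\theta\mid z]\ge4c_0$. By Hoeffding's inequality,
$$\rho_t(R_\theta\le3c_0)\le e^{-c_0^2k/2}\qquad(T_2\le t\le T_3). \tag{5}$$
The replacement changes $\nabla W_3$ only on this event, and by a polynomial amount. Lemma 8 shows that the true gap is also $o(1)$.

**The bounds in (b).** Each block that follows a flow starts below $e^{k^C}$ times its target. Lemma 7 bounds its action and preserves this inequality. Every target and every frozen marginal has the stated exponential tails. This proves (b). ∎

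We now remove the dependence on time. The *convex instance* uses $W_0,W_1,W_2$ and has horizon $T=T_2$. The *full instance*, for balanced $\theta$, uses $W_0,\dots,W_4$ and has horizon $T=T_3$.

Let $(\eta_j)$ be a smooth partition of unity on $\mathbb R$ that passes from $\eta_j=1$ to $\eta_{j+1}=1$ during $[T_j-3\epsilon,T_j-2\epsilon]$ and is locally constant elsewhere. Choose it with $|\eta_j'|\le C/\epsilon$ and $|\eta_j''|\le C/\epsilon^2$. For $y\in\mathbb R$, define
$$V(y,X)=\frac N2\Big(\frac yS\Big)^2-ay+\frac\epsilon2\|X\|_2^2+\sum_j\eta_j\Big(\frac yS\Big)M\tanh\frac{W_j(X)}M,\qquad S=\phi(a). \tag{6}$$
Put $b=\phi'(a)\asymp S/a$ and $\Gamma_t=\mathcal N(St,1+2bt)$.

**Lemma 11.** *Choose $1/\epsilon,M,N,a$, in this order, as sufficiently large powers of $k$. Then the flow for (6) from the standard Gaussian satisfies*
$$\sup_{t\le T}\mathrm{TV}(\mu_t,\Gamma_t\otimes\rho_t)=o(1).$$
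*The quantities in (2) are polynomial. In the convex instance, $\nabla^2V\succeq k^{-C}I$.*

*Proof.* By Lemma 7(c), applied at most five times, it suffices to show that $\Gamma_t\otimes\rho_t$ has total gap $o(1)$.

Since $S\ge ca^{1/K}$, the variance of $y/S$, which is at most $S^{-2}+CT/(aS)$, can be made smaller than any fixed inverse power of $k$. We may thus assume
$$\Gamma_t(|y/S-t|>\epsilon)\le e^{-k}. \tag{7}$$

**The block $X$.** In stage $j$, its score changes by $e=\nabla W_j-\nabla_XV$. If $t\le T_j-4\epsilon$ and $|y/S-t|\le\epsilon$, then $\eta_j(y/S)=1$ and
$$\|e\|_2\le\|\nabla W_j\|_2|W_j|/M+\epsilon\|X\|_2.$$
Otherwise, $\|e\|_2\le k^C+\epsilon\|X\|_2$. By Lemma 10(b), each fixed moment of $X$ is polynomial. Hence
$$\int_0^T\mathbb Eg^*(e)\,dt\le k^C(\epsilon+M^{-1}+e^{-k}),$$
with $C$ independent of the four new parameters. By Lemma 8, the gap in $X$ is $o(1)$.

**The clock $y$.** Put $e_0=(y-St)/(1+2bt)$. The curve $\Gamma_t$ has velocity $u=S+be_0$. Provided $N\ge M/\epsilon$, its score is
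$$s=a+e_0+e_1,\qquad|e_1|\le CN(1+|y|/S)/S.$$
Suppose that $|e_0|+|e_1|\le ca$, with $c$ small. Assumption 1 gives
$$u-\phi(s)=-be_1+O\big(b(e_0+e_1)^2/a\big).$$
Both $s$ and $\phi^{-1}(u)$ lie in $[a/2,2a]$, where $\phi'\asymp b$. By convexity,
$$G(u,s)\le(u-\phi(s))(\phi^{-1}(u)-s)\le Cb\,(e_1^2+e_0^4/a^2).$$
For large $a$, the complementary event has probability at most $Ce^{-ca^2}$. Its contribution is $o(1)$, because $G$ has polynomial growth. Moreover,
$$\int_0^Tb\,\mathbb Ee_0^4\,dt=3\int_0^T\frac{b\,dt}{(1+2bt)^2}\le\frac32.$$
The gap in $y$ is therefore at most $CT^3N^2/(aS)+C/a^2+o(1)=o(1)$.

**Regularity.** The potential is a positive definite quadratic with polynomially controlled coefficients, plus a function of polynomial $C^2$ norm. This gives (2).

For the convex instance, let $L$ be a polynomial bound on the $\|\nabla W_j\|_2$, and use the variables $(y/S,X)$. The Hessian of the sum in (6) has $X$ block at least $-(L^2/M)I$. Its mixed block has norm at most $CL/\epsilon$, and its clock entry is at most $CM/\epsilon^2$ in absolute value. Take $M\ge4L^2/\epsilon$ and $N\ge C(M/\epsilon^2+L^2/\epsilon^3)$. The full Hessian is then at least $\frac12\operatorname{diag}(N,\epsilon I)$. ∎

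**Lemma 12.** *In the full instance, $\mathrm{TV}(\mu_t,\pi)=o(1)$ for all $t\ge k^C$. The $\zeta$ marginal of $\pi$ is within $o(1)$ of $\gamma_{B,B\theta}$.*

*Proof.* Let $V_\infty$ be (6) with $\eta_4\equiv1$ and the other weights zero. Then $V=V_\infty$ for $y\ge y_*:=S(T-2\epsilon)$, and $|V-V_\infty|\le2M$ everywhere. The Gibbs law of $V_\infty$ is
$$\pi_\infty=\pi^y\otimes\mathcal N(0,\epsilon^{-1}I)\otimes\pi^\zeta,\qquad\pi^y=\mathcal N(aS^2/N,\,S^2/N).$$

**The well.** The set $\{\Psi(B\zeta-B\theta)\le B/4\}$ has $\gamma_{B,B\theta}$ probability $1-O(k/B)$, by Markov's inequality. On this set, the potential of $\pi^\zeta$ differs from $\Psi(B\zeta-B\theta)$ by $O(\epsilon k+B^3/M^2)=o(1)$. The unnormalized mass of the set is thus at least $B^{-k}$. The unnormalized mass of its complement is at most $e^{-B/5}(C/\epsilon)^{k/2}$, which is negligible in comparison because $B\ge k^2$. Hence $\mathrm{TV}(\pi^\zeta,\gamma_{B,B\theta})=o(1)$.

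**The clock does not return.** Take $a$ so large that $aS\epsilon\ge10M+k$, that $\pi^y\le1$, and that $(\log\pi^y)'\ge a/2\ge1$ on $(-\infty,2ST]$. Then
$$\int_{-\infty}^{y_*}\pi^y\le e^{-aS\epsilon/2}\,\pi^y(y_*+S\epsilon). \tag{8}$$
In particular, $\mathrm{TV}(\pi,\pi_\infty)=o(1)$.

Condition $\Gamma_T$ on $|y/S-T|\le\epsilon$, which changes it by $o(1)$ according to (7). The conditioned density is at most $1$, and hence at most $\pi^y/\pi^y(y_*+S\epsilon)$. By Lemma 7(b) and (8), its flow toward $\pi^y$ gives mass at most $e^{-k/2}$ to $\{y\le y_*\}$ at all times.

**Final relaxation.** Form the product of this clock flow, the flow of the $(x,z,w)$ marginal of $\rho_T$ toward $\mathcal N(0,\epsilon^{-1}I)$, and the stationary law $\pi^\zeta$. This is a flow for $V_\infty$. It starts within $o(1)$ of $\mu_T$, and its initial KL divergence is polynomial by Lemma 10(b). By Lemma 9, applied to the two Gaussian blocks, it comes within $o(1)$ of $\pi_\infty$ in polynomial time.

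The field $\nabla(V-V_\infty)$ is polynomially bounded and supported in $\{y\le y_*\}$. By Lemma 8, the product has gap $o(1)$ for $V$ over that time. Lemma 7(c) gives convergence of $\mu_t$, and Lemma 7(b) extends it to all later times. ∎

### C.2 Proof of Main Results

*Proof of Theorems 2 and 3.* Take $n=2k$, so that (6) has dimension $6k+1$. Other dimensions are obtained by adding at most five standard Gaussian coordinates.

**The random instance.** Choose $\theta$ uniformly. For each $\beta\in\{\pm1\}^k$, choose a uniform permutation $\Pi_\beta$ of $\{\pm1\}^k$. Choose also a uniform permutation $H$ of $\{\pm1\}^{2k}$. All these choices are independent. Let $\bar\beta$ be $\beta$ with each entry where $\theta_j=-1$ replaced by $1$, and define
$$F(\beta,\xi)=H\big(\bar\beta,\Pi_\beta(\xi)\big).$$
A value of $F$ determines $\bar\beta$. Each compatible $\beta$ has exactly one $\xi$ giving that value. Thus $F$ hides $\theta$.

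The families in Theorems 2 and 3 consist of the full and convex instances, respectively, with balanced $\theta$. Lemmas 11 and 12 give the regularity bounds and part 1 of Theorem 2.

**The hidden set.** Let
$$E_\theta=\{R_\theta(w)\ge c_0\}\ \cup\ \{\theta_j\zeta_j\ge\tfrac14\text{ for all }j\}.$$
In the full instance, $\pi(E_\theta)=1-o(1)$ by Lemma 12. In the convex instance, $\mu_T(E_\theta)=1-o(1)$ by (5) and Lemma 11. On the other hand, Hoeffding's inequality shows that each fixed point belongs to $E_\theta$ with probability at most $2e^{-c_0^2k/2}$ over uniform $\theta$.

Outside the closed set $E_\theta$, we have $W_3=W_2$. There we also have $\Psi(B\zeta-B\theta)\ge3B/4-\log2>B/2$, so $W_4=B\kappa(1)$. Let $V_F$ be the potential obtained by making these two substitutions everywhere. In the convex instance, $V_F=V$. A query to $V_F$ can be answered with at most one query to $F$ and without knowing $\theta$.

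**Queries reveal little.** Fix $\theta$ and consider $Q$ distinct adaptive queries to $F$. Replacing all the permutations by independent random functions changes the law of the answers by at most $Q^22^{-k}$ in TV. After this replacement, the answers are independent and uniform unless two values $\Pi_\beta(\xi)$ coincide, which has probability at most $Q^22^{-k}$.

The transcript of a $Q$-query algorithm on $V_F$ is therefore within $2Q^22^{-k}$ of a law that does not depend on $\theta$. The probability that one of its queries or its output lies in $E_\theta$ is at most
$$2Q^22^{-k}+2(Q+1)e^{-c_0^2k/2}.$$
This is $o(1)$ for $Q\le2^{cd}$ with $c$ small. Outside this event, the run on $V$ is identical to the run on $V_F$.

Since $\theta$ is balanced with probability $1-o(1)$, there is a member of the family on which the output lies in $E_\theta$ with probability $o(1)$. Both lower bounds follow. ∎

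## D Proofs in Section 5

*Proof of Corollary 4.* Sahai and Vadhan [22] prove that it is SZK-complete to decide whether two circuits with uniform inputs have output laws at TV distance at most $1/3$ or at least $2/3$. They also show that an instance of size $\ell$ can be transformed in polynomial time into circuits $C_{\pm1}$ with thresholds $2^{-\ell}$ and $1-2^{-\ell}$.

Pad these circuits to $k-1$ input bits and $k$ output bits, with $\ell\le k\le\mathrm{poly}(\ell)$. Put $n=k^2$ and
$$F(\beta,\xi^1,\dots,\xi^k)=\big(C_{\beta_j}(\xi^j)\big)_{j\le k}.$$
For large $\ell$ we have $k2^{-\ell}\le1/k$. Thus $F$ hides $(1,\dots,1)$ in the far case and $(-1,\dots,-1)$ in the close case.

The convex instance (6) depends on $F$ but not otherwise on $\theta$. It and its gradient are computable in polynomial time. By Lemmas 1, 10(c) and 11 and Hoeffding's inequality, with $\mu_T$ probability $1-o(1)$, the average $k^{-1}\sum_j\psi(w_j)$ is at least $11c_0$ in the far case and at most $c_0$ in the close case. A fixed rational piecewise linear approximation of $\psi$ suffices to tell these apart. One sample with TV error $1/4$ therefore decides the instance with probability $3/4-o(1)$. ∎

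*Proof of Proposition 5.* Let $|f|\le1$ and $e=\nabla P_tf$. The spectral theorem gives $\mathbb E_\pi\|e\|_2^2\le1/t$. The reverse local Poincaré inequality [5, Theorem 4.7.2] gives
$$\|e\|_2^2\le\frac{L}{1-e^{-2Lt}}\le1+L,$$
where the fraction means $1/(2t)$ if $L=0$. By Lemma 7(b), $\mu_r\le\Lambda\pi$ for all $r$. Hence
$$\int_0^T\mathbb E_{\mu_r}g^*(e)\,dr\le\mathcal E:=\Lambda T\,\phi(\sqrt{1+L})\sqrt{d/t}.$$
We may assume $\mathcal E\le1$. Let $v$ be the velocity of the flow. For $\eta\in(0,1]$, Young's inequality, (3) and Lemma 7(a) give
$$\Big|\int P_tf\,d(\mu_T-\mu_0)\Big|=\Big|\int_0^T\mathbb E_{\mu_r}\langle e,v_r\rangle\,dr\Big|\le\eta\log\Lambda+\eta^{-K}\mathcal E.$$
Take $\eta=\mathcal E^{1/(K+1)}$, and use $\mathrm{TV}(\mu_TP_t,\pi)\le\mathrm{TV}(\mu_T,\pi)$. ∎

## E Limitations and Future Work

**Worst-case targets.** The targets are constructed for the proof, and the polynomial exponents are large. The results do not say that GWG performs poorly on practical posteriors. A particle method may also reach a log-concave target without tracking the flow.

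**Conditioning.** The targets in Theorem 3 have polynomial condition number. We do not know whether a bounded condition number suffices for the lower bound.

**Other Young functions.** We treat a fixed separable Young function. Non-separable costs and adaptively chosen exponents are not covered.
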